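\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\bL}{\bm L}
\newcommand{\bM}{\bm M}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\bb}{\bm\beta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}

\title{A Product Law for Projection Ensembles\\ in Sparse Sliced Inverse Regression}
\author{Claude}
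\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection methods for sparse sliced inverse regression form $A$ groups of $B$ coordinate projections, select within each group, and keep the covariates with the largest average score. We find how many projections this design needs when the selection criteria and scores are arbitrary functions of the projected data. The projections are chosen independently of the data and have dimension $p^{o(1)}$, each group retains $p^{o(1)}$ of them, and $o(p)$ covariates are kept. Take any fixed Gaussian model whose directions are identified by sliced inverse regression, and hide it among independent noise blocks with the same covariance. Let $D$ be the largest distance from the response to an active covariate in the covariance graph. Then $p^{\lfloor\sqrt{2D}\rfloor+o(1)}$ projections are necessary and sufficient to keep all active covariates. We determine the whole trade-off between $A$ and $B$. For $A=p^{v+o(1)}$ and $B=p^{u+o(1)}$ with integer exponents, it reads $(2u+1)(2v+1)\ge 2D+1$. The lower bound is unconditional and holds at every sample size. The upper bound uses designed projections and order $\log p$ observations. If each group retains only one projection, the exponent lies between $\lfloor\sqrt{2D}\rfloor$ and $2\lfloor\sqrt D\rfloor$. As a consequence, the general-covariance guarantee of Zhang, Wu and Chen (2023) is false, and no fixed polynomial number of projections restores it.
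\end{abstract}

\section{Introduction}

Sufficient dimension reduction looks for a matrix $\bb\in\RR^{p\times d}$ such that a response $Y$ depends on the covariates $\bX\in\RR^p$ only through $\bb^\top\bX$. Sliced Inverse Regression (SIR) \citep{li1991} obtains $\bb$ from a generalized eigenvalue problem. When $p$ exceeds the sample size $n$, one assumes that the set $\cA$ of nonzero rows of $\bb$ is small, and the main task is to locate it.

\citet{zwc} proposed doing so with axis-aligned random projections, following the sparse PCA method of \citet{gws}. Their algorithm, SSIRvRP, has two levels. It selects the best of $B$ projections in each of $A$ groups, and it averages importance scores over the groups. SIR is then fitted on the top-scoring covariates. The method needs no initial value and runs in parallel. Their Theorem 2 asserts that it attains the rate $\sqrt{|\cA|\log p/n}$ under a general covariance, with $A$ of order $p^2\log p$ and any $B$.

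In this paper, we ask how well the two-level design can do once its projections, criterion and scores are all chosen as well as possible. The answer depends on one integer. Join $Y$ to the covariates that carry marginal signal, and join two covariates when they are correlated. The \emph{depth} of a covariate is its distance from $Y$ in this graph, and $D$ is the largest depth of an active covariate. Consider a fixed Gaussian model hidden among noise blocks with the same covariance, and the ensembles of Definition \ref{def:ens} with the size restrictions of Corollary \ref{cor:budget}. We prove the following.
\begin{itemize}
\item Averaging alone ($B=1$) or selection alone ($A=1$) needs $p^{D-o(1)}$ projections. Used together, they need exactly $p^{\lfloor\sqrt{2D}\rfloor+o(1)}$. For $D=12$ the exponent falls from $12$ to $4$.
\item The saving arises because the exponents multiply. For integers $u$ and $v$, order $p^v$ groups of order $p^u$ projections reach depth $2uv+u+v$ and no further. We also give the exact boundary for real exponents.
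\item On the wrong side of the boundary, a deepest active covariate is lost with probability tending to one. This happens at every sample size and for every list of size $o(p)$.
\end{itemize}
The exact upper bound retains a bounded number of projections per group. With one retained projection per group we still reach depth $uv+u+v$, at the price of a logarithmic factor in $A$. We also construct models of every depth that have equal coefficients and condition number as close to one as desired. They contradict Theorem 2 of \citet{zwc}.

\textbf{Related literature}.
The two-level design comes from \citet{cs}. The closest statistical results that we know are sufficient conditions for particular criteria. \citet{gws} show, in a spiked model with homogeneous signals, that a larger $B$ reduces the required $A$. \citet{tf} prove sure screening for random subspace ensembles with $B\asymp(p/k)^{r}$, where $k$ is the subspace size and $r$ is an assumed detection complexity. We know of no earlier lower bound that covers all criteria and scores. Searching a thresholded covariance graph for covariates without marginal signal is an established idea \citep{jzz,li2016,he2018}, and our upper bound uses it.

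Our proofs borrow from circuit complexity. Guessing intermediate vertices of a path goes back to \citet{savitch}. Lower bounds for following a path through layers of permutations are due to \citet{bip} and \citet{ross18,ross24}, among others. In particular, \citet{ross24} obtains an exponent of order $\sqrt D$ for monotone depth-three formulas. Our count of fresh runs is adapted from his parameter $\vec\Delta$, and Lemma \ref{lem:cover} is in the spirit of his covering lemmas. Those results concern Boolean circuits and leave the constant in the exponent unspecified. We need the exact exponent, and we must handle a ranking of arbitrary real-valued sums. For the ranking we use the parity argument of \citet{mp}; see also \citet{abfr}. We amplify it by the density Hales--Jewett theorem, much as \citet{verb} did for parallel repetition.

\textbf{Notation}.
Write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. Superscripts select entries and submatrices, as in $\Sigma^{(i,j)}$ and $\bS^{(S,S)}$. The sample $(\bX_i,Y_i)_{i=1}^n$ is i.i.d.\ and is denoted by $\cX$. For $S\subseteq[p]$, the projected sample $\cX_S$ consists of the responses and the columns indexed by $S$. The loss is $L(\widehat\bb,\bb)=\|\widehat\bb\widehat\bb^\top-\bb\bb^\top\|_{\rm F}$. Limits are taken as $p\to\infty$ unless stated otherwise.

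\textbf{Organization of the paper}.
Section \ref{sec:method} defines the class of ensembles and constructs an optimal member. Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:zwc} applies them to SSIRvRP, and Section \ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{Method}\label{sec:method}

\subsection{Sparse SIR and its covariance graph}

Let $\tilde Y\in[H]$ be the slice containing $Y$, for a fixed partition of its range. Put $\bS={\rm Cov}(\bX)$, assumed positive definite, and $\bG={\rm Cov}\{\EE(\bX|\tilde Y)\}$, of rank $d\ge1$. The SIR basis consists of the generalized eigenvectors of $(\bG,\bS)$ with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Thus
\begin{equation}\label{eq:sir}
\bG=\bS\bb\bm\Lambda\bb^\top\bS,\qquad \bb^\top\bS\bb=\bm I_d,\qquad \bm\Lambda={\rm diag}(\lambda_1,\dots,\lambda_d).
\end{equation}
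The usual plug-in estimates are $\widehat\bS$ and $\widehat\bG$.

For $\eta\ge0$, let $\cG_\eta$ be the graph on $\{0\}\cup[p]$ that joins $0$ to $j$ when $\Gamma^{(j,j)}>\eta$, and joins distinct $i,j\in[p]$ when $|\Sigma^{(i,j)}|>\eta$. The vertex $0$ stands for the response. The \emph{depth} of $j$ is its distance from $0$ in $\cG_0$. By \eqref{eq:sir}, the covariates of depth one are the nonzero rows of $\bS\bb$. Covariates of finite and infinite depth are uncorrelated, so every active covariate has finite depth.

\subsection{Projection ensembles}

We identify a coordinate projection with its set of coordinates.

\begin{definition}\label{def:ens}
An \emph{$(A,B,k,q,l)$-ensemble} has $A$ groups. Group $a$ has at most $B$ projections $S_{a,b}\subseteq[p]$, each of size at most $k$. The ensemble proceeds as follows.
\begin{enumerate}
\item Each projection receives a real criterion value $\psi_{a,b}(\cX_{S_{a,b}})$.
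\item Group $a$ retains the set $Q_a$ of the $q$ indexes $b$ with the largest values, or all of them if there are fewer than $q$. Ties go to the smaller index.
\item Group $a$ casts a vote $\bm w_a=\phi_a\big(Q_a,\cX_{\bigcup_{b\in Q_a}S_{a,b}}\big)\in\RR^p$.
\item The output $\hat S$ indexes the $l$ largest entries of $\bm w=A^{-1}\sum_a\bm w_a$. Ties are resolved by a given order on $[p]$.
\end{enumerate}
The projections, the measurable maps $\psi_{a,b}$ and $\phi_a$, and the order are arbitrary. They may be random, provided that they are independent of the data.
\end{definition}

SSIRvRP is an ensemble with $q=1$. Its projections are uniform, its criterion is the sum of the $d$ leading generalized eigenvalues, and its vote is a weighted sum of squared eigenvector entries. The method of \citet{gws} and the non-iterative method of \citet{tf} also have $q=1$. Definition \ref{def:ens} further permits negative votes, unlimited precision, and a joint analysis of the retained projections.

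\subsection{An anchored ensemble}

Let $\widehat\cG$ be defined like $\cG_{2\eta}$, with $(\widehat\bG,\widehat\bS)$ in place of $(\bG,\bS)$. Its subgraph on $\{0\}\cup S$ can be computed from $\cX_S$. A \emph{walk of length $h$ from $z_0$} is a sequence $(z_0,z_1,\dots,z_h)$ with $z_1,\dots,z_h\in[p]$ whose consecutive entries are equal or adjacent in $\widehat\cG$.

Suppose that each group is assigned $v$ covariates, called anchors. With order $p^u$ projections it can find all walks of length $u$ from the response and from each anchor. A path from the response can use $u$ vertices near the response and $2u+1$ vertices around each anchor. With all $p^v$ choices of anchors, we therefore reach depth $u+v(2u+1)$.

We call these $2v+1$ searches \emph{arms}. An arm of length $h>u$ can be shared among order $p^{h-u}$ groups. This suggests the following exponent, for an integer $D\ge1$ and real $u\ge0$:
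\begin{equation}\label{eq:alpha}
\alpha_D(u)=\min\Big\{v+\sum_{i=0}^{2v}(h_i-u)_+\;:\;v,h_0,\dots,h_{2v}\in\mathbb Z_{\ge0},\ \ v+\sum_{i=0}^{2v}h_i=D\Big\}.
\end{equation}
Algorithm \ref{alg} carries out the construction.

\begin{algorithm}[!h]
\caption{pseudocode of the anchored ensemble}\label{alg}
\KwIn{$\cX$, $D$, $u$, $\eta$, $q$, $l$, and a minimizer $(v,h_0,\dots,h_{2v})$ in \eqref{eq:alpha}}
For each arm $i=0,\dots,2v$, split $[p]^{h_i}$ into as few parts of size at most $\lceil p^u\rceil$ as possible\;
\For{each group, given by anchors $(c_1,\dots,c_v)\in[p]^v$ and one part per arm}{
Set $c_0=0$. For each arm $i$ and each $z$ in its part, form the projection onto the covariates in the sequence $(c_{\lceil i/2\rceil},z)$\;
Give it criterion value $1$ if the sequence is a walk and $0$ otherwise. Retain the best $q$ projections of the group\;
In the subgraph of $\widehat\cG$ on $0$ and the retained covariates, vote $1$ for each covariate within distance $D$ of $0$. Vote $0$ for all other covariates\;
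}
\KwOut{the set $\hat S$ of the $l$ largest average votes}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Upper bound}

We use two conditions, with constants $K\ge1$ and $\eta\in(0,1]$.
\begin{description}
\item[(C1)] Each coordinate of $\bX$ has sub-Gaussian norm at most $K$, $\|\bS\|_{\rm op}\le K$, and $\PP(\tilde Y=h)\ge1/K$ for all $h\in[H]$.
\item[(C2)] Every active covariate is within distance $D$ of $0$ in $\cG_{3\eta}$.
\end{description}
No block structure is required of $\bS$.

\begin{theorem}\label{thm:upper}
Suppose that {\rm(C1)--(C2)} hold. Let $R=1+\lceil K^2/\eta^2\rceil$, $l=R^D\le p$ and $n\ge C\eta^{-2}\log p$. Each of the following ensembles has $\cA\subseteq\hat S$ with probability at least $1-p^{-3}$.
\begin{enumerate}
\item[(a)] For any real $u\ge0$, Algorithm \ref{alg} with $q=(2D+1)l$. It has
\[A\le C_D\,p^{\alpha_D(u)},\qquad B\le C_D\,p^u,\qquad k\le D.\]
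\item[(b)] For integers $u\ge1$ and $v\ge0$ with $uv+u+v=D$, an ensemble with $q=1$ and
\[A\le C_D\,l^2p^v\log p,\qquad B\le(v+1)p^u,\qquad k\le u+2.\]
\end{enumerate}
If also $\lambda_{\min}(\bS)\ge1/K$, $\lambda_d\ge1/K$ and $n\ge Cl^2\log p$, then with the same probability the SIR fit $\widehat\bb$ on $\hat S$ satisfies $L(\widehat\bb,\bb)\le Cl\sqrt{\log p/n}$. Here $C$ depends only on $K$, and $C_D$ only on $D$.
\end{theorem}

For fixed $K$, $\eta$ and $D$, the parameters $k$, $q$ and $l$ are bounded and the error is of order $\sqrt{\log p/n}$. Part (b) shows that the exponents multiply even when each group retains a single projection.

\subsection{Lower bound}

Start from any SIR model $(\bX_\circ,Y)$ with mean-zero covariates $\bX_\circ\in\RR^s$, positive definite covariance $\bS_\circ$ and SIR basis $\bb_\circ$. We call it the \emph{core}, and assume the following.
\begin{description}
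\item[(C3)] The residual $\bX_\circ-\bS_\circ\bb_\circ\bb_\circ^\top\bX_\circ$ is Gaussian and independent of $(\bb_\circ^\top\bX_\circ,Y)$.
\end{description}
This holds whenever $\bX_\circ$ is Gaussian and $Y$ is independent of $\bX_\circ$ given $\bb_\circ^\top\bX_\circ$. It also holds when $Y=\tilde Y$ and the slices are Gaussian with a common covariance. In that case the residual has the same law in every slice, and is uncorrelated with $\bb_\circ^\top\bX_\circ$ within each slice.

The \emph{padded model} has $p$ covariates. With $N=\lfloor p/s\rfloor$, append to the core $N-1$ noise blocks with law $\mathcal N(\bm0,\bS_\circ)$ and $p-sN$ variables with law $\mathcal N(0,\Sigma_\circ^{(1,1)})$. These are mutually independent and independent of $(\bX_\circ,Y)$. Then relabel the $p$ columns by one uniformly random permutation. Padding leaves unchanged the extreme eigenvalues of the covariance, the nonzero SIR eigenvalues, the active covariates and their depths. An ensemble may depend on the law of the core, but it is independent of the permutation.

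\begin{theorem}\label{thm:lower}
Fix an integer $D\ge1$ and real numbers $u\ge0$ and $\alpha<\alpha_D(u)$. Let the core, which may depend on $p$, satisfy {\rm(C3)} and contain a covariate of depth $D$. Let $J$ be the column of this covariate in the padded model. Consider any $(A,B,k,q,l)$-ensembles with
\[A\le p^{\alpha},\qquad B\le p^{u+o(1)},\qquad s,k,q\le p^{o(1)},\qquad l=o(p/s).\]
Then $\PP(J\in\hat S)\to0$ for every sequence of sample sizes.
\end{theorem}

The proof rewires the correlations between consecutive depths within a few blocks. The identity of the target then depends on all $D$ rewirings through a parity. We show that, with high probability, each group is unaffected by at least one of the $D$ rewirings. A sum of such votes cannot follow a parity.

Theorems \ref{thm:upper}(a) and \ref{thm:lower} identify $\alpha_D(u)$ as the exact boundary. It has two simple forms.

\begin{lemma}\label{lem:alpha}
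For integers $u\ge0$, $\alpha_D(u)$ is the least integer $v\ge0$ with $(2u+1)(2v+1)\ge2D+1$. Moreover, $\min_{u\ge0}\{u+\alpha_D(u)\}=\lfloor\sqrt{2D}\rfloor$, where the minimum is over real $u$.
\end{lemma}

\begin{corollary}\label{cor:budget}
Fix a core satisfying {\rm(C1)} and {\rm(C3)}, and let $D$ be the largest depth of its active covariates. In the padded model, consider ensembles with $k,q\le p^{o(1)}$ and $l=o(p)$.
\begin{enumerate}
\item[(a)] If $AB\le p^\gamma$ with $\gamma<\lfloor\sqrt{2D}\rfloor$, then $\PP(\cA\subseteq\hat S)\to0$ for every sequence of sample sizes. Every estimator supported on $\hat S$ then has loss bounded away from zero with probability tending to one.
\item[(b)] If $n\ge C\log p$, with $C$ depending on the core, some ensemble with $AB=O(p^{\lfloor\sqrt{2D}\rfloor})$ and bounded $k,q,l$ has $\PP(\cA\subseteq\hat S)\to1$. Its SIR fit has loss $O_{\PP}(\sqrt{\log p/n})$.
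\item[(c)] The conclusions of (b) can be attained with $q=1$ and $AB=O(p^{2\lfloor\sqrt D\rfloor}\log p)$.
\end{enumerate}
\end{corollary}

For example, let $Z_0,\dots,Z_{s-1},\epsilon$ be independent standard normals and put $Z_s=0$. Take $X_\circ^{(t)}=Z_{t-1}-Z_t$ for $t\in[s]$ and $Y=\sum_tX_\circ^{(t)}+\epsilon=Z_0+\epsilon$, sliced by its sign. Covariate $t$ has depth $t$. This linear model therefore needs exactly $p^{\lfloor\sqrt{2s}\rfloor+o(1)}$ projections.

\section{Consequences for SSIRvRP}\label{sec:zwc}

Large depth does not require ill-conditioning or unequal coefficients. Fix integers $\varrho\ge10$ and $D\ge2$. Take the ball of radius $D-1$ in the $\varrho$-regular tree, with $s\le\varrho^D$ vertices and adjacency matrix $\bm T$. Define the \emph{tree core} by
\begin{equation}\label{eq:tree}
\bS_\circ=\bm I_s-\varrho^{-1}\bm T,\quad \bX_\circ\sim\mathcal N(\bm0,\bS_\circ),\quad \bb_\circ=\frac{\bm 1}{(\bm1^\top\bS_\circ\bm1)^{1/2}},\quad Y=\bb_\circ^\top\bX_\circ+\epsilon,
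\end{equation}
where $\epsilon$ is an independent standard normal and $Y$ is sliced by its sign.

We recall the assumptions of Theorem 2 of \citet{zwc} for $d=1$. Let $\bS=\bL\bL^\top$ be the Cholesky decomposition with the active covariates first, and put $\bM=\bL^{-1}\bG\bL^{-\top}$. Their (A1) and (A1$'$) bound $\lambda_1$ and the eigenvalues of $\bS$. Their (A2$'$) requires $\bL^\top\bb$ to have at most $s$ nonzero entries, with magnitudes within a factor $\mu$. Their (A4) bounds the diagonal of $\bL$ above and below in every ordering. Their (A3) requires, for the sample versions $\widehat\bL,\widehat\bM$ and every $k$,
\begin{equation}\label{eq:A3}
\PP\Big[\max_{|S|=k}\max\big\{\|(\widehat\bL-\bL)^{(S,S)}\|_{\rm op},\|(\widehat\bM-\bM)^{(S,S)}\|_{\rm op}\big\}\le K'\sqrt{\tfrac{k\log p}{n}}\Big]\ge1-c_1p^{-c_2}.
\end{equation}

\begin{prop}\label{prop:tree}
The tree core has $\lambda_1=1/\pi$ and covariance eigenvalues within $2\sqrt{\varrho-1}/\varrho$ of one. Its centre has depth $D$. Furthermore:
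\begin{enumerate}
\item[(a)] In a suitable fixed ordering, its padded model satisfies {\rm(A1), (A1$'$), (A2$'$)} and {\rm(A4)}. It satisfies {\rm(A3)} for all $n\ge n_0(p)$, for some finite $n_0(p)$. The constants in these assumptions are absolute.
\item[(b)] Fix $\gamma<\lfloor\sqrt{2D}\rfloor$ and any ordering. Run SSIRvRP with $AB\le p^\gamma$, $k\le p^{o(1)}$, $l=o(p)$ and $n>\max(k,l)$, breaking ties between scores at random. Then $\PP\{L(\widehat\bb,\bb)\ge1/s\}\to1$. The same holds for its reweighted version, if the first stage obeys these bounds.
\end{enumerate}
\end{prop}

Take $D=8$, $A=p^3$, $B=1$, $k=l=s$ and $n\ge\max\{n_0(p),p\}$. Theorem 2 of \citet{zwc} then asserts that the loss tends to zero in probability, which Proposition \ref{prop:tree} rules out. The gap is in the use of their Lemma 2. That lemma orders the covariates so that a given projection comes first, whereas the sparsity of $\bL^\top\bb$ is derived with $\cA$ first. One ordering cannot serve all projections. Their Theorem 1 concerns $\bS=\bm I_p$, where $D=1$, and is not affected by this example.

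Corollary \ref{cor:budget} shows that a different criterion or score would not repair the guarantee. Since $D\ge\log_\varrho s$, every ensemble covered by the corollary needs at least $p^{\lfloor\sqrt{2\log_\varrho s}\rfloor-o(1)}$ projections on the padded tree core. This exponent is unbounded in $s$, while all the regularity constants stay fixed.

\section{Discussion}\label{sec:disc}

We have found the exact trade-off between averaging and selection in one round of data-independent projections. The lower bound limits this design and does not make sparse SIR computationally hard. A search of the full thresholded covariance graph solves our examples in time $O(np^2)$. The estimators of \citet{lzl} and \citet{tsy} also lie outside Definition \ref{def:ens}. So does the iterative method of \citet{tf}, whose later rounds can bring in new covariates. A second round that only prunes the first list remains subject to Theorem \ref{thm:lower}.

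We have not determined the exact exponent for $q=1$, where our two bounds differ by a factor tending to $\sqrt2$. Our upper bounds use designed projections and criteria, and we do not claim that the eigenvalue criterion of SSIRvRP attains them.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

Apply Bernstein's inequality and a union bound to the sample means of $X^{(j)}$, $X^{(i)}X^{(j)}$, $X^{(j)}\bm1\{\tilde Y=h\}$ and $\bm1\{\tilde Y=h\}$. Under (C1), the entries of $\widehat\bS$ and $\widehat\bG$ are Lipschitz functions of these means near their expectations. Hence, with probability at least $1-p^{-3}$, every entry of $\widehat\bS-\bS$ and $\widehat\bG-\bG$ has magnitude at most $\delta=C'\sqrt{\log p/n}\le\eta$, where $C'$ depends only on $K$. We work on this event, so that $\cG_{3\eta}\subseteq\widehat\cG\subseteq\cG_\eta$.

Each row of $\bS$ has Euclidean norm at most $K$. Also ${\rm tr}(\bG)\le dK\le K^2$, since $\bG\preceq\bS$ and $d<H\le K$. Every vertex of $\cG_\eta$ therefore has at most $K^2/\eta^2$ neighbours in $[p]$, and there are at most $R^h$ walks of length $h$ from any vertex. Let $\mathcal B$ be the set of covariates within distance $D$ of $0$ in $\widehat\cG$. These are the endpoints of the walks of length $D$ from $0$. Thus $\cA\subseteq\mathcal B$ and $|\mathcal B|\le l$. To get $\cA\subseteq\hat S$, it suffices to show that
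\begin{equation}\label{eq:goal}
w^{(j)}>0\ \text{ for }j\in\cA,\qquad w^{(j)}=0\ \text{ for }j\notin\mathcal B.
\end{equation}

\underline{\emph{Part} (a).}
Arm $i$ has at most $2p^{(h_i-u)_+}$ parts, which gives the bounds on $A$ and $B$. A projection has size at most $h_0$ in arm $0$ and at most $h_i+1\le D$ in arm $i\ge1$. In each group at most $(2v+1)R^D\le q$ projections have value $1$, so all of them are retained. Votes are nonnegative and vanish outside $\mathcal B$.

Let $j\in\cA$ and take a walk $(0,j_1,\dots,j_D)$ with $j_D=j$. Cut $(j_1,\dots,j_D)$ into consecutive pieces of lengths
\[h_0;\quad h_1,\,1,\,h_2;\quad\dots;\quad h_{2v-1},\,1,\,h_{2v}.\]
Let $c_r$ be the middle piece of the $r$-th triple. The first piece continues a walk from $0$. The piece before $c_r$, read backwards, continues a walk from $c_r$, and so does the piece after it. The group with these anchors, and with the parts containing these pieces, retains all of $j_1,\dots,j_D$. It votes for $j$, which proves \eqref{eq:goal}.

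\underline{\emph{Part} (b).}
We use a standard selective family. There is a family $\mathcal F$ of at most $el^2\log p+2$ subsets of $[p]$ such that, whenever $j\in V$ and $|V|\le l$, some $F\in\mathcal F$ has $F\cap V=\{j\}$. Indeed, a random set containing each point independently with probability $1/l$ works for a given pair $(V,j)$ with probability at least $1/(el)$. There are at most $p^l$ pairs, so a union bound applies.

Index the groups by $(c,F,I)$, where $c\in[p]^v$, $F\in\mathcal F$ and $I\subseteq[v]$, and put $c_0=0$. A group has two kinds of projections.
\begin{itemize}
\item For $r\in I$ and $z\in[p]^u$, it has the covariates of $(c_{r-1},z,c_r)$. The value is $2$ if this sequence is a walk and $0$ otherwise.
\item For $z\in[p]^u$, in lexicographic order, it has the covariates of $(c_v,z)$. The value is $1$ if this sequence is a walk with $z_u\in F$, and $0$ otherwise.
\end{itemize}
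If the retained projection has value $1$, the vote is $(-1)^{|I|}$ times the unit vector at its endpoint $z_u$. Otherwise the vote is zero. The stated bounds on $A$, $B$ and $k$ follow.

Let $\chi_r$ indicate that some walk of length $u+1$ leads from $c_{r-1}$ to $c_r$. Let $\bm e(c_v,F)$ be the unit vector at the endpoint of the first projection with value $1$, or zero if there is none. The sum over $I$ of the votes of the groups $(c,F,I)$ is
\[\sum_{I\subseteq[v]}(-1)^{|I|}\prod_{r\in I}(1-\chi_r)\,\bm e(c_v,F)=\prod_{r=1}^v\chi_r\;\bm e(c_v,F).\]
This vector is nonnegative. It is supported on $\mathcal B$, because $v(u+1)+u=D$. For $j\in\cA$, take a walk $(0,j_1,\dots,j_D)$ to $j$, set $c_r=j_{r(u+1)}$, and choose $F$ with $F\cap\mathcal B=\{j\}$. The displayed vector is then the unit vector at $j$. This proves \eqref{eq:goal}.

\underline{\emph{The SIR fit}.}
Write $S=\hat S$. Since $\cA\subseteq S$, the identities \eqref{eq:sir} hold for $\bG^{(S,S)}$, $\bS^{(S,S)}$ and $\bb^{(S,\cdot)}$. Hence $(\bS^{(S,S)})^{1/2}\bb^{(S,\cdot)}$ is an orthonormal basis of the leading eigenspace of $(\bS^{(S,S)})^{-1/2}\bG^{(S,S)}(\bS^{(S,S)})^{-1/2}$, with eigengap $\lambda_d$. Both submatrices are estimated within $l\delta\le1/(2K)$ in operator norm. The inverse square root is Lipschitz on matrices with eigenvalues at least $1/(2K)$. By the Davis--Kahan theorem \citep[Theorem 2]{yws}, the projector onto this eigenspace is estimated within $C''l\delta$ in Frobenius norm, with $C''$ depending only on $K$. Multiplying on both sides by the inverse square roots gives the bound on $L(\widehat\bb,\bb)$. \hfill$\Box$

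\subsection{Proof of Theorem \ref{thm:lower}}

We condition on the internal randomness of the ensemble, since all bounds below are uniform in it. We use the following theorem of \citet{fk}.

\medskip\noindent\textbf{Density Hales--Jewett theorem.} \emph{For every finite alphabet $\mathbb A$ and every $\varepsilon>0$, there is an $r$ such that every subset of $\mathbb A^r$ of density at least $\varepsilon$ contains a combinatorial line. A combinatorial line consists of the $|\mathbb A|$ words obtained by fixing the letters outside some nonempty set of positions, and putting one common, arbitrary letter in those positions.}
\medskip

Fix $\varepsilon>0$. Take $r$ for the alphabet $\FF_2^D$, and put $T=2^r$. The proof has three steps: (i) construct the rewirings; (ii) show that every group is unaffected by one of them; (iii) apply the parity argument.

\underline{\emph{Step} (i).}
Split the core into $D$ layers. For $t<D$, layer $t$ consists of the covariates of depth $t$. Layer $D$ consists of all the others and contains the target. In this order $\bS_\circ$ is block tridiagonal, and $\bS_\circ\bb_\circ$ vanishes outside layer $1$.

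The Cholesky decomposition in the reverse order gives $\bS_\circ=\bm U\bm U^\top$, with $\bm U$ upper triangular and block bidiagonal. Write $\bm U^{-1}\bX_\circ=(\bZ_0,\dots,\bZ_{D-1})$ in blocks. Layer $t$ of $\bX_\circ$ then equals
\[\bm F_t\bZ_{t-1}+\bm G_t\bZ_t\]
for fixed matrices $\bm F_t$ and $\bm G_t$, where $\bZ_D=\bm0$.

We claim that $(\bZ_1,\dots,\bZ_{D-1})$ is standard Gaussian and independent of $(\bZ_0,Y)$. Let $\bm\xi$ be the residual in (C3). Since $\bm U^{-1}\bS_\circ\bb_\circ$ vanishes outside the first block, $\bZ_1,\dots,\bZ_{D-1}$ are the later blocks of the Gaussian vector $\bm U^{-1}\bm\xi$. The block $\bZ_0$ is the first block of this vector plus a linear function of $\bb_\circ^\top\bX_\circ$. As $\bm U^{-1}\bX_\circ$ has identity covariance, the first block of $\bm U^{-1}\bm\xi$ is uncorrelated with the later ones, and so independent of them. The claim follows from (C3). Each noise block has the same representation, with all of $\bZ_0,\dots,\bZ_{D-1}$ standard Gaussian.

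Arrange the blocks into $W=\lfloor N/T\rfloor$ \emph{bundles} of $T$ blocks. Index them by $(g,c)\in[W]\times\FF_2^r$, with the core at $(1,0)$. Leftover variables are never altered. Let $\sigma(g,c,t)$ be the tuple of columns that the random permutation assigns to layer $t$ of block $(g,c)$. Let $\bZ(g,c,t)$ collect the $n$ copies of $\bZ_t$ for this block. Write $\omega$ for all this randomness, including the responses and the leftover variables.

A \emph{wiring} is a sequence $x=(x_1,\dots,x_D)\in(\FF_2^r)^D$. Put $y_0=0$ and $y_t=y_t(x)=x_1+\dots+x_t$. Define the data set $\cX(x)$ by filling the columns $\sigma(g,c,t)$ with
\begin{equation}\label{eq:wire}
\begin{cases}
\bm F_t\bZ(1,c+x_t,t-1)+\bm G_t\bZ(1,c,t),& g=1,\\
\bm F_t\bZ(g,c,t-1)+\bm G_t\bZ(g,c,t),& g\ne1.
\end{cases}
\end{equation}
Then $\cX(0)$ is the actual sample, and $x_t$ affects only layer $t$ of bundle $1$. Since $y_t+x_t=y_{t-1}$, the columns $\sigma(1,c+y_t,t)$ of $\cX(x)$ hold
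\begin{equation}\label{eq:strand}
\bm F_t\bZ(1,c+y_{t-1},t-1)+\bm G_t\bZ(1,c+y_t,t).
\end{equation}
Let $\omega^x$ be obtained from $\omega$ by replacing $\sigma(1,c,t)$ with $\sigma(1,c+y_t,t)$, and $\bZ(1,c,t)$ with $\bZ(1,c+y_t,t)$. This does not move $\bZ(1,0,0)$, so $\omega^x$ has the law of $\omega$. By \eqref{eq:strand},
\begin{equation}\label{eq:law}
\cX(x;\omega)=\cX(0;\omega^x).
\end{equation}

\underline{\emph{Step} (ii).}
The \emph{footprint} of a projection is the set of layers $t\in[D]$ in which it contains a column of bundle $1$. A group \emph{sees} layer $t$ if, under some wiring, it retains a projection whose footprint contains $t$.

If a group does not see layer $t$, its vote does not depend on $x_t$. Indeed, under every wiring it retains exactly the best $q$ of those projections that avoid layer $t$ of bundle $1$. Neither the criterion values nor the data of these projections depend on $x_t$. We will show that, for each group,
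\begin{equation}\label{eq:see}
\PP(\text{the group sees all $D$ layers})\le p^{-\alpha_D(u)+o(1)}.
\end{equation}

A \emph{run} of a set of integers is a maximal interval of consecutive integers in it. For a sequence $I_1,\dots,I_m\subseteq[D]$, put $U_i=\{0\}\cup I_1\cup\dots\cup I_i$. Call a run of $I_i$ \emph{fresh} if its distance from $U_{i-1}$ is at least $2$. Let $\Delta_i$ be the number of fresh runs of $I_i$, and let $\nu_i=|I_i\setminus U_{i-1}|$. Note that $\Delta_i\le\nu_i$. The next two lemmas are proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:cover}
If a family of subsets of $[D]$ covers $[D]$, then some sequence $I_1,\dots,I_m$ of its members, with repetitions allowed, covers $[D]$ and satisfies $m\le2\sum_i\Delta_i+1$.
\end{lemma}

\begin{lemma}\label{lem:swap}
Fix a group, wirings $x^1,\dots,x^m$ and sets $I_1,\dots,I_m\subseteq[D]$. Suppose that $M=\lfloor W/(2mk)\rfloor\ge1$. Let $E$ be the event that, for every $i$, some projection retained under $x^i$ has footprint $I_i$. Then
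\[\PP(E)\le2\prod_{i=1}^m\min\big\{q(k/M)^{\Delta_i},\,B(k/M)^{\nu_i}\big\}.\]
\end{lemma}

Suppose that the group sees all layers. Apply Lemma \ref{lem:cover} to the footprints of its retained projections, over all wirings. It shows that an event $E$ of Lemma \ref{lem:swap} occurs for some sequence with $\sum_i\nu_i=D$ and $m\le2v+1$, where $v=\sum_i\Delta_i\le D$. The number of such choices of $(x^i,I_i)_{i\le m}$ depends only on $D$ and $T$.

For each choice put $h_i=\nu_i-\Delta_i$. Since $M/k=p^{1-o(1)}$, Lemma \ref{lem:swap} gives
\[\log_p\PP(E)\le-\sum_{i=1}^m\max(\Delta_i,\nu_i-u)+o(1)=-v-\sum_{i=1}^m(h_i-u)_++o(1).\]
The $h_i$ are at most $2v+1$ nonnegative integers with $v+\sum_ih_i=D$. After padding with zeros, they are admissible in \eqref{eq:alpha}. This proves \eqref{eq:see}.

Let $\Omega$ be the event that every group fails to see at least one layer. By \eqref{eq:see} and a union bound over the $A\le p^\alpha$ groups, $\PP(\Omega)\to1$.

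\underline{\emph{Step} (iii).}
Let $J_c$ be the column in $\sigma(1,c,D)$ that corresponds to the target, so that $J=J_0$. Let $\bm w(x)$ and $\hat S(x)$ be the scores and the output on $\cX(x)$. Define
\[\mathcal E=\big\{x:\ \hat S(x)\cap\{J_c:c\in\FF_2^r\}=\{J_{y_D(x)}\}\big\}.\]
View a wiring as a word of length $r$ over $\FF_2^D$. We claim that on $\Omega$ the set $\mathcal E$ contains no combinatorial line.

A line has the form $x_t(z)=x_t^*+z_t\zeta$ for $z\in\{0,1\}^D$, where $\zeta\in\FF_2^r$ is nonzero. With $c=y_D(x^*)$ and $|z|=\sum_tz_t$, we have $y_D(x(z))=c$ for even $|z|$ and $y_D(x(z))=c+\zeta$ for odd $|z|$. Put
\[f(z)=w^{(J_c)}(x(z))-w^{(J_{c+\zeta})}(x(z)).\]
If the line lies in $\mathcal E$, then $(-1)^{|z|}f(z)\ge0$ for every $z$. The inequality is strict for one of the two parities, because ties always favour the same column. Hence $\sum_z(-1)^{|z|}f(z)>0$. On $\Omega$, however, $f$ is a sum of functions each of which does not depend on some $z_t$. Every such function has alternating sum zero. This contradiction proves the claim.

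It follows that $|\mathcal E|<\varepsilon T^D$ on $\Omega$. By \eqref{eq:law}, $x\in\mathcal E(\omega)$ if and only if $0\in\mathcal E(\omega^x)$. Therefore
\[\PP(0\in\mathcal E)=T^{-D}\,\EE|\mathcal E|\le\varepsilon+\PP(\Omega^c).\]
Renumbering the $N-1$ noise blocks preserves the law of $\omega$ and leaves $\cX(0)$ unchanged. Their copies of the target are thus equally likely to be selected, and $\PP\{J_c\in\hat S(0)\}\le l/(N-1)$ for $c\ne0$. We conclude that
\[\PP(J\in\hat S)\le\varepsilon+\PP(\Omega^c)+\frac{(T-1)l}{N-1}=\varepsilon+o(1).\]
Since $\varepsilon$ was arbitrary, the theorem follows. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:budget}}

For (a), every subsequence has a further subsequence along which $\log_pB$ converges to some $u$. Along it, Lemma \ref{lem:alpha} gives $\limsup\log_pA\le\gamma-u<\alpha_D(u)$. Theorem \ref{thm:lower} then applies to an active covariate of depth $D$. If its column $J$ is not in $\hat S$, the $(J,J)$ entry gives $L(\widehat\bb,\bb)\ge\|\bb^{(J,\cdot)}\|_2^2$, which is a positive constant.

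For (b) and (c), note that the padded model of a fixed core satisfies all conditions of Theorem \ref{thm:upper} with constants $K$ and $\eta$ free of $p$. Part (b) follows from Theorem \ref{thm:upper}(a) and Lemma \ref{lem:alpha}. For (c), take $u=v=\lfloor\sqrt D\rfloor$, so that $uv+u+v\ge D$. Condition (C2) remains true when $D$ is increased to $uv+u+v$, and Theorem \ref{thm:upper}(b) applies. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:tree}}

A tree of maximum degree $\varrho$ has $\|\bm T\|_{\rm op}\le2\sqrt{\varrho-1}$. This gives the eigenvalue bound. In particular, all eigenvalues lie in $[0.4,1.6]$. We have $\EE(\bX_\circ|Y)=\bS_\circ\bb_\circ Y/2$ and $\EE|Y|=2/\sqrt\pi$. Hence $\EE(\bX_\circ|\tilde Y)=\pm\bS_\circ\bb_\circ/\sqrt\pi$, so $\bb_\circ$ is the SIR basis and $\lambda_1=1/\pi$. The vector $\bS_\circ\bm1$ equals $1-1/\varrho$ at the leaves and $0$ elsewhere. The covariates of depth one are therefore the leaves, and the centre has depth $D$.

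\underline{\emph{Part} (a).}
Assumptions (A1) and (A1$'$) have just been checked. In any ordering, $(L^{(j,j)})^2$ is a conditional variance and lies in $[0.4,1]$. This gives (A4).

Order the core first, with every vertex before its parent. The Cholesky factor then has no fill-in: apart from the diagonal entry, a core column $j$ contains only the entry $-1/(\varrho L^{(j,j)})$, at the parent of $j$. Up to a common factor, the core entries of $\bL^\top\bb$ are $L^{(j,j)}-1/(\varrho L^{(j,j)})$, or $L^{(j,j)}$ at the centre. These lie in $[0.47,1]$, and all other entries vanish. So (A2$'$) holds with $\mu=3$.

For (A3), fix $p$ and let $n\to\infty$. Below, $C$ denotes absolute constants. The pair $\sqrt n(\widehat\bS-\bS,\widehat\bG-\bG)$ has a centred Gaussian limit, and every linear functional of unit Frobenius norm has limiting variance at most $C$. For $\widehat\bS$, the bound is $2\|\bS\|_{\rm op}^2$. For $\widehat\bG$, the first-order error is
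\[\sum_{h=1}^2\big\{(\hat p_h-\tfrac12)\bm\mu_h\bm\mu_h^\top+\tfrac12(\bm\delta_h\bm\mu_h^\top+\bm\mu_h\bm\delta_h^\top)\big\}.\]
Here $\hat p_h$ is the slice frequency, $\bm\mu_h$ is the slice mean, and $\bm\delta_h$ is the error of the centred sample slice mean. The variance bound holds because $\|\bm\mu_h\|_2\le C$ and the limiting covariance of $\sqrt n\bm\delta_h$ has operator norm at most $C$.

The derivative of the Cholesky map is $\bm E\mapsto\bL\,\Phi(\bL^{-1}\bm E\bL^{-\top})$, where $\Phi$ takes the lower triangle and halves the diagonal. Since $\Phi$ contracts the Frobenius norm, the derivative of $(\bS,\bG)\mapsto(\bL,\bM)$ has norm at most $C$ with respect to Frobenius norms. By the delta method, $\sqrt n(\widehat\bL-\bL)$ and $\sqrt n(\widehat\bM-\bM)$ converge jointly to centred Gaussian matrices $\bm\Xi_1$ and $\bm\Xi_2$. They satisfy ${\rm Var}(\bm a^\top\bm\Xi_i\bm b)\le C$ for all unit vectors $\bm a,\bm b$. Using a $1/4$-net of size $9^k$ for the unit sphere of each $k$-dimensional coordinate subspace, we get
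\[\PP\Big\{\exists\, i,\ S\neq\emptyset:\ \|\bm\Xi_i^{(S,S)}\|_{\rm op}\ge K'\sqrt{|S|\log p}\Big\}\le\sum_{k\ge1}4(81p)^kp^{-K'^2k/(8C)}\le p^{-3}\]
for a large absolute constant $K'$. The event is closed, so the portmanteau theorem gives \eqref{eq:A3} with $c_1=2$ and $c_2=3$ for all $n\ge n_0(p)$.

\underline{\emph{Part} (b).}
By the proof of Corollary \ref{cor:budget}(a), the centre is lost with probability tending to one under a random ordering. SSIRvRP with random tie-breaking is equivariant in law under relabelling. The probability is therefore the same under every fixed ordering. When the centre is lost, $L(\widehat\bb,\bb)\ge1/(\bm1^\top\bS_\circ\bm1)\ge1/s$. The reweighted version chooses its final set inside its first-stage list, so it loses the centre as well. \hfill$\Box$

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\subsubsection{Proof of Lemma \ref{lem:alpha}}

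Let $u$ be an integer. For a given $v\le D$, the minimum over the $h_i$ in \eqref{eq:alpha} is $\max\{v,D-(2v+1)u\}$. Let $v_0$ be the least $v\ge0$ with $v+(2v+1)u\ge D$, which is the condition in the lemma. For $v\ge v_0$ the maximum equals $v$. For $v<v_0$ it is an integer, and it is at least $D-(2v_0-1)u>v_0-1$. Hence $\alpha_D(u)=v_0$.

For fixed $(v,h_0,\dots,h_{2v})$, the function $u\mapsto u+v+\sum_i(h_i-u)_+$ is piecewise linear with integer breakpoints and tends to infinity. Its minimum over $u\ge0$ is attained at an integer. Thus $\min_u\{u+\alpha_D(u)\}$ is the least $u+v$ over nonnegative integers with $2uv+u+v\ge D$. Given $u+v=m$, the largest value of $2uv+u+v$ is $\lfloor m^2/2\rfloor+m$. This is at least $D$ exactly when $(m+1)^2>2D$, that is, when $m\ge\lfloor\sqrt{2D}\rfloor$. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:cover}}

We build the sequence in stages. Let $U$ be the union of $\{0\}$ and the sets chosen so far. If $U\supseteq[D]$, stop. Otherwise let $e$ be the least element of $[D]\setminus U$. Among all runs of members of the family that contain $e$, take one with the largest right endpoint $f$, and let $I$ be the member it belongs to. If $f=D$, append $I$ and stop. If $f<D$, choose a member $I'$ containing $f+1$, and append first $I'$ and then $I$. Call this a double stage. Each stage covers $e$, so the process ends with a cover. It remains to show that there are at most $\sum_i\Delta_i$ double stages.

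Insert the runs of the chosen sets into $U$ one at a time, in the order of the sets, and track the number of runs of $U$. This number starts at one and is always positive. It rises by one when a fresh run is inserted, and it does not rise otherwise. Hence it falls at no more than $\sum_i\Delta_i$ insertions.

In a double stage, insert first the run of $I'$ that contains $f+1$. By the maximality of $f$, this run does not contain $e$. Just after its insertion, $0$ and $f+1$ lie in different runs of $U$, separated by $e$. At the end of the stage they lie in the same run. Some insertion in this stage therefore joins two runs of $U$ and lowers the count. This proves the bound. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:swap}}

Call bundles $1,\dots,M$ the \emph{reserve}. Let $V_i$ be the set of all columns except the reserve columns in layers outside $I_i$. Let $Q_i$ be the best $q$ projections under $x^i$ among those of the group that are contained in $V_i$, or all of these if there are fewer than $q$. Let $E_i$ be the event that some member of $Q_i$ meets bundle $1$ in every layer of $I_i$. This event is determined by the set $V_i$, the data $\cX(x^i)$ on $V_i$, and the columns of bundle $1$ in the layers of $I_i$.

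\underline{\emph{Passing from $E$ to the events $E_i$}.}
On $E$, let $S_i$ be the first projection retained under $x^i$ that has footprint $I_i$. Together, $S_1,\dots,S_m$ meet at most $mk$ bundles. Renumbering bundles $2,\dots,W$ preserves the law of $\omega$, and it changes no data set $\cX(x)$ and no footprint. Given $E$, the probability that some $S_i$ meets one of the bundles $2,\dots,M$ is therefore at most $(M-1)mk/(W-1)\le1/2$.

If none does, then $S_i\subseteq V_i$ for every $i$. A projection among the best $q$ overall is also among the best $q$ of any subfamily that contains it. So $S_i\in Q_i$, and
\begin{equation}\label{eq:two}
\PP(E)\le2\,\PP(E_1\cap\dots\cap E_m).
\end{equation}

\underline{\emph{An averaging principle}.}
Fix $i$ and put $E_{<i}=E_1\cap\dots\cap E_{i-1}$. Suppose that $\mathcal T$ is a finite family of maps, each of which preserves the law of $\omega$ and the indicator of $E_{<i}$. Suppose also that, for every $\omega$, at most a fraction $\theta$ of these maps send $\omega$ into $E_i$. Then
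\begin{equation}\label{eq:avg}
\PP(E_{<i}\cap E_i)=\EE\Big[\bm1_{E_{<i}}\,\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\bm1\{\tau\omega\in E_i\}\Big]\le\theta\,\PP(E_{<i}).
\end{equation}
We apply this to two families.

\underline{\emph{Exchanging columns in the new layers}.}
For each $t\in I_i\setminus U_{i-1}$ choose $g_t\in[M]$, and exchange $\sigma(1,c,t)$ with $\sigma(g_t,c,t)$ for all $c$. These $M^{\nu_i}$ maps preserve the law of $\omega$ and every set $V_j$. They affect only reserve columns in layers outside $I_1\cup\dots\cup I_{i-1}$, so they preserve $E_{<i}$.

The image of $\omega$ lies in $E_i$ only if one of the at most $B$ projections meets, in $\omega$, all the chosen bundles $g_t$. A projection meets at most $k$ bundles. Hence \eqref{eq:avg} holds with $\theta=B(k/M)^{\nu_i}$.

\underline{\emph{Exchanging whole segments on the fresh runs}.}
Write $y_t=y_t(x^i)$. For each fresh run $\cR=\{t_1,\dots,t_2\}$ of $I_i$, choose $g_\cR\in[M]$. If $g_\cR=1$, do nothing for this run. Otherwise, for all $c$, make the exchanges
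\begin{align*}
\sigma(1,c+y_t,t)&\longleftrightarrow\sigma(g_\cR,c,t),&&t_1\le t\le t_2,\\
\bZ(1,c+y_t,t)&\longleftrightarrow\bZ(g_\cR,c,t),&&t_1-1\le t\le t_2.
\end{align*}
Different runs involve disjoint variables. Freshness gives $t_1\ge2$, so no variable $\bZ(\cdot,\cdot,0)$ is moved. These $M^{\Delta_i}$ maps thus preserve the law of $\omega$. They also preserve every set $V_j$.

Under any wiring, the exchange for $\cR$ affects only reserve columns in layers $t_1-1,\dots,t_2+1$. By freshness, these layers lie outside $I_1\cup\dots\cup I_{i-1}$. So $E_{<i}$ is preserved.

The family $Q_i$ is preserved too. Layers $t_1-1$ and $t_2+1$ are not in $I_i$, because $\cR$ is a run, so their reserve columns lie outside $V_i$. In the layers of $\cR$, compare \eqref{eq:strand} with the second line of \eqref{eq:wire}. Each tuple of columns has been exchanged together with the two variables $\bZ$ that fill it under $x^i$. The data $\cX(x^i)$ on $V_i$ are therefore unchanged.

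After the exchange, bundle $1$ occupies, in the layers of $\cR$, the columns that bundle $g_\cR$ occupied before. The image of $\omega$ thus lies in $E_i$ only if one of the at most $q$ members of $Q_i$ meets, in $\omega$, all the chosen bundles $g_\cR$. Hence \eqref{eq:avg} holds with $\theta=q(k/M)^{\Delta_i}$.

For each $i$, use the smaller of the two values of $\theta$. Multiplying over $i$ and applying \eqref{eq:two} proves the lemma. \hfill$\Box$

\end{document}
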